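# Necessary and Sufficient Conditions on Search Directions for Stochastic Line Search Methods under Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which search directions a stochastic Armijo line search can make globally convergent on interpolating PL finite sums with convex terms. We consider stochastic-gradient related directions that depend regularly on the iterate and on finitely many past gradients, in dimension at least three. We prove that the damped line search method converges on all such problems if and only if the direction is a nonnegative combination of the stored negative gradients, preconditioned by the inverse Hessian of a fixed convex function. Every other method stays away from the solution of some strongly convex problem for a time exponential in the inverse damping factor. Necessity holds for every batch size and needs no regularity with respect to the gradients. It follows that restarts cannot globalize Adam, and that a preconditioner adapted to a window of past gradients fails even though it is independent of the current mini-batch. Safeguarded momentum and conjugate gradient directions with nonnegative coefficients converge linearly, with no covariance assumption.

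## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where $f_i$ is the loss of a model on one training example. If the model is over-parametrized, all the terms have a common minimizer. This property, called interpolation, makes it possible to choose the step size of stochastic gradient descent (SGD) by an Armijo search on the current mini-batch [3, 4].

Practical optimizers seldom move along the negative stochastic gradient: they add momentum, rescale coordinates or apply a preconditioner. In deterministic optimization one principle covers all these variants, since an Armijo search along any gradient related directions is globally convergent. Lapucci and Pucci [1] proposed a stochastic counterpart, in which the direction is compared with the mini-batch gradient. They suggested that momentum, conjugate gradient and adaptive methods could be globalized by restarting whenever this test fails. Their analysis also needs an assumption on the covariance between direction and gradient. It cannot be checked at run time, and they left its study open. The underlying question is: *which directions does a stochastic line search make globally convergent?*

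We answer this question for convex losses and damped steps. Let $n\ge3$, and let the direction pass the test of [1] and be a regular function of the iterate $x^k$ and of the last stochastic gradients $g_k,\dots,g_{k-m}$. Theorem 6.4 states that the method converges on all problems if and only if there is a convex function $h$ such that

$$d_k=-\nabla^2h(x^k)^{-1}\sum_{j=0}^m\lambda_{kj}\,g_{k-j},\qquad\lambda_{kj}\ge0,$$

whenever the nonzero stored gradients lie in an open half-space. To first order, the only convergent methods are therefore mirror descent with nonnegative momentum. Linearity, symmetry and the existence of a Lyapunov function are all derived from convergence.

The obstruction is not only the bias of the direction. We show that a convex loss can turn the line search into a filter, which accepts a long step along one prescribed direction and cuts the others short. A direction that the method produces very rarely can then dominate its mean displacement. For this reason, even preconditioners that are independent of the current mini-batch fail.

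The paper is organized as follows. Section 2 reviews earlier work and describes the algorithmic framework, and Section 3 collects the definitions. In Section 4 we give conditions under which the iterates are trapped. In Section 5 we deduce the necessary conditions on the directions. Section 6 proves sufficiency, states the main theorem and applies it to well-known methods. Section 7 contains concluding remarks.

## 2. Preliminaries and Related Works

At iteration $k$ we draw $b$ indices independently and uniformly, and denote by $F_k$ the average of the corresponding terms. We write

$$g_k=\nabla F_k(x^k),\qquad \Delta_k=F_k(x^k)-\min F_k,$$

and let $\mathcal F_k$ be the history before this draw.

The stochastic Armijo search along $-g_k$ is due to Vaswani et al. [3]. Nonmonotone searches are studied in [4], and Polyak steps in [5] and, for mirror descent, in [9]. General directions were considered in [6] and then in [1, 2]. The linear rate of [1, Theorem 5.3] allows nonconvex terms. Besides the covariance assumption, however, its hypotheses give a contraction only if the condition number is below 4.

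Stronger guarantees are known for particular methods. Zhang, Shi and Gu [7] treat the heavy ball method with a prescribed momentum coefficient, where the search is performed along the gradient alone. AdaGrad and AMSGrad, whose memory never fades, are combined with line searches in [8].

Negative results mostly concern one method at a time, such as Adam [11, 12], sign descent [13] or Muon [14]. Boudou et al. [15] show more generally that non-affine aggregation of gradients does not preserve monotonicity. A known remedy for the bias of Adam is to compute the preconditioner from earlier gradients [25]. Such uncorrelated preconditioners are regarded as safe in [1, Section 5].

The closest structural result is due to Alvarez, Bolte and Brahic [16, Theorem 3.1]: a Riemannian metric is a Hessian exactly when all the fields $x\mapsto x-z$ are gradients for it (see [17] for the link with mirror descent). This tells us when one particular Lyapunov argument is available, but does not show that other methods fail. Our use of closed curves follows Carathéodory's argument on nonintegrable differential forms [19]. Loops are also used, with an adversary who chooses the losses online, in [18]. Here the finite sum is fixed and the samples are independent.

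The framework that we study has three elements.

**(a)** The direction is *stochastic-gradient related* (SGR) [1, Assumption 4.1]. That is, for fixed $c_1,c_2>0$,

$$\|d_k\|\le c_1\|g_k\|,\qquad d_k^Tg_k\le-c_2\|g_k\|^2.\tag{2}$$

We put $c=c_2/c_1$.

**(b)** For fixed $\gamma,\delta\in(0,1)$, the step size $\alpha_k$ is the largest number $\alpha_0^k\delta^j$, $j\ge0$, such that

$$F_k(x^k+\alpha_kd_k)\le F_k(x^k)+\gamma\alpha_kd_k^Tg_k.\tag{3}$$

The tentative step satisfies $\alpha_{\min}\min\{1,\Delta_k/\|g_k\|^2\}\le\alpha_0^k\le\alpha_{\max}$, where $0<\alpha_{\min}\le\alpha_{\max}$. This covers both constant and capped Polyak tentative steps.

**(c)** The update is

$$x^{k+1}=x^k+\eta_ks_k,\qquad s_k=\alpha_kd_k,$$

where the damping factors $\eta_k\in(0,1]$ are deterministic and nonincreasing, as in [7, 10]. If $g_k=0$, then $s_k=0$.

A *method* is a choice of $b$, of the constants above, and of measurable nonanticipating rules for $d_k$ and $\alpha_0^k$.

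## 3. The Setting

We first fix the class of problems and the meaning of convergence.

**Definition 3.1.** Problem (1) is *regular* if the $f_i$ are convex and $L$-smooth, have a common minimizer, and $f$ satisfies the Polyak–Łojasiewicz (PL) condition $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for some $\mu>0$.

Every point of the solution set $X^*$ then minimizes every $F_k$. Moreover, $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ by [22, Theorem 2].

**Lemma 3.2.** *On a regular problem, let $g_k\ne0$ and $z\in X^*$. Then*

$$\gamma c_2\alpha_k\|g_k\|^2\le\Delta_k\le g_k^T(x^k-z),\qquad\|s_k\|\le\frac{c_1}{\gamma c_2}\frac{\Delta_k}{\|g_k\|},\tag{4}$$

$$\alpha_k\ge\underline\alpha:=\min\Big\{\alpha_{\min},\frac{\alpha_{\min}}{2L},\frac{2\delta c_2(1-\gamma)}{c_1^2L}\Big\}.$$

*If $F_k$ is affine on $[x^k,x^k+td_k]$, then also $\alpha_k\ge\min\{\alpha_0^k,\delta t\}$.*

*Proof.* The bounds (4) follow from (2), (3) and convexity. Smoothness gives $\|g_k\|^2\le2L\Delta_k$, and it shows that (3) holds for all steps up to $2c_2(1-\gamma)/(c_1^2L)$ [1, Lemma 4.2]. In the affine case, (3) holds for all steps up to $t$. ∎

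**Definition 3.3.** A method is *sound* if, for every regular problem and every $x^0$, there is $\epsilon>0$ such that $f(x^k)\to f^*$ almost surely whenever $\sum\eta_k=\infty$ and $\sum\eta_k^2\le\epsilon$.

A method is *trapped* if there are a regular problem with strongly convex $f$, a compact set $\Omega$ that does not contain its minimizer, and constants $C,\kappa>0$ such that

$$\mathbb P(x^k\in\Omega\text{ for all }k\le T)\ge1-C\sum_{k\le T}\exp(-\kappa/\eta_k)\tag{5}$$

for all $T$, all sufficiently small $\eta_0$, and all $x^0$ in a nonempty open set.

The sum in (5) is $O(\sum\eta_k^2)$, so a trapped method is not sound. With a constant damping factor $\eta$, it stays in $\Omega$ for $\exp(\kappa/(2\eta))$ iterations with probability tending to one as $\eta\to0$.

Next we describe how directions may use the past. Fix $m\ge1$ and set $g_i=0$ for $i<0$. Let $j\ge0$ be the least integer with $g_{k-j-1}=\dots=g_{k-j-m}=0$, and put $w_k=(g_k,\dots,g_{k-j})$. A list of vectors that can arise in this way is called a *word*.

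**Definition 3.4.** A *generator* is a rule $d_k=\Psi(x^k,w_k)$ that satisfies (2) for every point and every word, and is $C^1$ in $x$ for each fixed word. It has *finite memory* if $d_k$ depends only on $x^k$ and $(g_k,\dots,g_{k-m})$.

A generator can thus use past gradients in any way, provided that it forgets them after $m$ consecutive zero gradients.

**Definition 3.5.** A *potential* is a function $h\in C^3(\mathbb R^n)$ with positive definite Hessian such that $v^T\nabla^2h(x)v\ge c\|v\|\,\|\nabla^2h(x)v\|$ for all $x,v$. A word is *pointed* if some vector has positive inner product with all its nonzero entries. A generator satisfies the *cone condition* if there is a potential $h$ with

$$-\nabla^2h(x)\,\Psi(x,w)\in\operatorname{cone}(w)\qquad\text{for all }x\text{ and all pointed }w.\tag{6}$$

Here $\operatorname{cone}(w)$ is the set of nonnegative combinations of the entries of $w$.

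The last notion also covers moving averages, which forget only asymptotically.

**Definition 3.6.** Let $D\subset\mathbb R^n\setminus\{0\}$ be dense. Let $\phi:\mathbb R^n\times D\to\mathbb R^n$ be $C^1$ in $x$, with $-\phi(x,a)$ SGR with respect to $a$. A method has *resting rule* $\phi$ if for all $a\in D$ and $\epsilon,R>0$ there is $J$, independent of the problem, such that

$$\|d_k+\phi(x^k,a)\|\le\epsilon$$

whenever $k\ge J$, $g_k=a$, $g_{k-1}=\dots=g_{k-J}=0$, and all iterates and gradients so far have norm at most $R$.

Every generator has the resting rule $\phi(x,a)=-\Psi(x,(a))$.

## 4. Conditions for a Line Search to Be Trapped

A *barrier* is a continuous function $V\ge0$ that vanishes somewhere, such that $\Omega=\{V\le4\}$ is compact and $\nabla V$ is Lipschitz near $\Omega$. We put $B=\{1\le V\le4\}$. We denote by $A_k$ the event that $x^0,\dots,x^k\in\Omega$ and $2\le V(x^k)\le3$. Constants $C,\kappa>0$ may change from line to line. The first lemma is a drift estimate in the style of [23].

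**Lemma 4.1.** *Consider a barrier and a regular problem with strongly convex $f$ whose minimizer is not in $\Omega$. Suppose that there are $J$ and $\kappa>0$ such that, for all small $\eta_0$ and all $k\ge J$,*

$$\mathbb E[\nabla V(x^k)^Ts_k\mid\mathcal F_{k-J}]\le-\kappa\quad\text{on }A_{k-J}.\tag{7}$$

*Then the method is trapped.*

*Proof.* The vectors $s_k$ are bounded while $x^k\in\Omega$. Take $\eta_0$ so small that $V$ has total variation at most $1/4$ over any $J+1$ iterations started in $\{V\le3\}$.

Set $\zeta_k=(V(x^{k+1})-V(x^k))/\eta_k$ on $A_{k-J}$, and $\zeta_k=-\kappa$ otherwise. For small $\eta_0$ we have $|\zeta_k|\le C$ and $\mathbb E[\zeta_k\mid\mathcal F_{k-J}]\le-\kappa/2$. Since $\exp(t)\le1+t+t^2$ for $|t|\le1$, there is $t_0>0$ with

$$\mathbb E[\exp(t\zeta_k)\mid\mathcal F_{k-J}]\le1\qquad(0\le t\le t_0).$$

Let $V(x^0)<1$, and suppose that $V$ first exceeds 3 at iteration $r\le T$. Let $l$ be the least index such that $2\le V(x^k)\le3$ for $l\le k<r$. Then

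$$\sum_{k=l+J}^{r+J-1}\eta_k\zeta_k=V(x^{r+J})-V(x^{l+J})\ge\tfrac12,$$

so one residue class of $k$ modulo $J+1$ contributes at least $1/(2J+2)$.

For fixed $l$ and a fixed class, the process $\exp\big((t_0/\eta_l)\sum\eta_k\zeta_k\big)$, with partial sums taken along the class, is a supermartingale. By the maximal inequality, these sums reach $1/(2J+2)$ with probability at most $\exp(-t_0/((2J+2)\eta_l))$. A union bound over $l$ and the classes gives (5). ∎

Given $z$, we call *loss* a nonnegative convex function with Lipschitz gradient that vanishes at $z$. We use the smoothed hinge $[t]_\epsilon$, equal to $0$ for $t\le-\epsilon$, to $(t+\epsilon)^2/(4\epsilon)$ for $|t|\le\epsilon$, and to $t$ for $t\ge\epsilon$. If $a^T(y-z)=3\epsilon>0$, then

$$\ell_0(x)=[a^T(x-z)-\epsilon]_\epsilon\tag{8}$$

is a loss with gradient $a$ near $y$.

Suppose that an adversary could confine the iterates by choosing a gradient at each point of $B$. The next result shows that a fixed finite sum, sampled independently, can do the same.

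**Proposition 4.2.** *Let a method have resting rule $\phi$, let $V$ be a barrier, and let $z\notin\Omega$. Suppose that for each $y\in B$ there is $a\in D$ with*

$$a^T(y-z)>0,\qquad\nabla V(y)^T\phi(y,a)>0.\tag{9}$$

*Then the method is trapped.*

*Proof.* Call a continuous function $\chi$ on $B$ a *gain* of a loss $\ell$ if there are $a\in D$ and $\epsilon>0$ with the following property. Let $x\in B$, and let $d$ be SGR with respect to $\nabla\ell(x)$, with $\|d+\phi(x,a)\|\le\epsilon$ in case $\nabla\ell(x)=a$. Then every displacement $s=\alpha d$ allowed by (b) for $\ell$ satisfies $\nabla V(x)^Ts\le-\chi(x)$.

Put $r_\ell=\ell/\|\nabla\ell\|$, with $r_\ell=0$ where $\ell=0$. By convexity, $r_\ell(x)\le\operatorname{dist}(x,\{\ell=0\})\le\|x-z\|$, so $r_\ell$ is continuous. By (4), $-C_0r_\ell$ is a gain of $\ell$, where $C_0=\frac{c_1}{\gamma c_2}\max_B\|\nabla V\|$.

*Step 1: some convex combination of gains is positive on $B$.* Otherwise, the Hahn–Banach and Riesz theorems give a probability measure $\nu$ on $B$ with $\int\chi\,d\nu\le0$ for every gain $\chi$.

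Let $y$ be a point of $\operatorname{supp}\nu$ nearest to $z$. Take $a$ from (9) and $\ell_0$ from (8). There are an open ball $U$ around $y$ and $\epsilon,\kappa>0$ such that, for $x\in U$, we have $\nabla\ell_0(x)=a$, and $\nabla V(x)^Td\le-\kappa$ whenever $\|d+\phi(x,a)\|\le\epsilon$.

The segment $[z,y]$ meets $\operatorname{supp}\nu$ only at $y$. We can therefore choose $\rho>0$ so that $K=\{x:\operatorname{dist}(x,[z,y])\le\rho\}$ satisfies $K\cap\operatorname{supp}\nu\subset U$ and $\nu(\partial K)=0$. The set $O=U\cap\operatorname{int}K$ then has $\nu(O)>0$ and $\nu(K\setminus O)=0$.

For integers $q\ge2$, define the loss

$$\ell_q(x)=\ell_0(x)+\psi_q(\operatorname{dist}(x,K)).$$

Here $\psi_q(t)=(qt)^q$ for $t\le1+\max_B\operatorname{dist}(\cdot,K)$, and $\psi_q$ is continued affinely beyond that point. At a point $x\in B$ at distance $t>0$ from $K$, for large $q$,

$$r_{\ell_q}(x)\le\frac{\ell_0(x)+(qt)^q}{(q/t)(qt)^q-\|a\|}\longrightarrow0.$$

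On $O$, the function $\ell_q=\ell_0$ is affine. By Lemma 3.2, the step size at $x\in O$ is at least

$$\omega(x)=\min\Big\{\alpha_{\min},\frac{\alpha_{\min}\ell_0(x)}{\|a\|^2},\frac{\delta\operatorname{dist}(x,O^c)}{c_1\|a\|}\Big\}.$$

This function is positive on $O$ and zero elsewhere. With $\xi_q=\min\{1,q\operatorname{dist}(\cdot,O^c)\}$, it follows that $\kappa\omega-C_0(1-\xi_q)r_{\ell_q}$ is a gain of $\ell_q$. By dominated convergence, its integral tends to $\kappa\int\omega\,d\nu>0$. This is a contradiction.

*Step 2: the finite sum.* Add the loss $\frac12\|x-z\|^2$ with a small weight, round the weights to rationals, and repeat the losses accordingly. We obtain losses $\ell^{(1)},\dots,\ell^{(M)}$ with strongly convex sum, whose gains satisfy $\sum_i\chi_i\ge\kappa_0>0$ on $B$. Set $f_i=b\,\ell^{(i)}$ for $i\le M$, and $f_i=0$ for $M<i\le N$.

The batch gradients on $\Omega$ are bounded independently of $N$. Definition 3.6 thus gives one $J$, independent of $N$, for the pairs $(a,\epsilon)$ of all $M$ gains.

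On $A_{k-J}$ we have $x^k\in B$ if $\eta_0$ is small. Let $Y_k=\chi_i(x^k)$ if exactly one draw in batch $k$ is at most $M$ and that draw is $i$, and let $Y_k=0$ otherwise. Let $Z_k$ be the indicator that at least two draws in iterations $k-J,\dots,k$ are at most $M$. Then $\nabla V(x^k)^Ts_k\le-Y_k+CZ_k$, with $C$ independent of $N$. The left side of (7) is therefore at most

$$-\frac{b\kappa_0}{N}\Big(1-\frac MN\Big)^{b-1}+C\Big(\frac{(J+1)bM}{N}\Big)^2,$$

which is negative for large $N$. Lemma 4.1 concludes the proof. ∎

**Remark 1.** The zero terms represent examples that are already fitted. They can be replaced by any losses that vanish on a large enough ball, such as squared hinge losses of well classified examples.

## 5. Necessary Conditions on Directions

Throughout this section $n\ge3$. We first prove two geometric lemmas, which determine the resting rule, and then turn to memory. The first lemma assumes no continuity, so that it applies to methods with restarts. We denote the unit sphere by $S$.

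**Lemma 5.1.** *Let $D\subset\mathbb R^n\setminus\{0\}$ be dense, and let $\phi:D\to\mathbb R^n\setminus\{0\}$ satisfy $a^T\phi(a)\ge c\|a\|\|\phi(a)\|$. Suppose that for each $e\in S$ there is $u(e)\in S$ such that $u(e)^T\phi(a)\ge0$ whenever $e^Ta>0$. Then there is an invertible matrix $H$ such that $\phi(a)$ is a positive multiple of $Ha$ for all $a\in D$.*

*Proof.* Call a relation $R\subset S\times S$ *admissible* if:

- $g^Tw\ge c$ for all $(g,w)\in R$;
- every $w\in S$ occurs as a second component;
- for each $e\in S$ there is $u$ with $u^Te>0$ such that $e^Tg>0$ implies $u^Tw\ge0$ on $R$.

*Step 1: in an admissible relation, $g$ determines $w$.* Suppose that $(g_0,w_1),(g_0,w_2)\in R$ with $w_1\ne w_2$. By the first property, $w_1$ and $w_2$ are linearly independent. Let $E$ be a three-dimensional subspace containing $g_0,w_1,w_2$. Let $P$ be the orthogonal projection onto the plane $\Pi=E\cap g_0^\perp$. The set $(S\cap\Pi)\setminus\operatorname{span}(w_1,w_2)$ consists of two open half circles; let $I$ be one of them.

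Fix $w\in I$. Let $w'$ be the unit vector along $-(w+tw_1+tw_2)$, with $t>0$ so small that $\|w+w'\|<c$. Choose $(g',w')\in R$. Then $w^Tg'<0$, so $Pg'\ne0$. For every $\tilde w\in I$ near $w$, the vectors $w',\tilde w,w_1,w_2$ positively span $E$.

We claim that $P\tilde g$ is parallel to $Pg'$ whenever $(\tilde g,\tilde w)\in R$. If not, the projections of $g_0,g',\tilde g$ onto $E$ are independent, so some unit $e\in E$ has positive inner product with all three. The corresponding $u$ has nonnegative inner product with $w',\tilde w,w_1,w_2$. Hence $u\perp E$, which contradicts $u^Te>0$.

Since $\tilde w^TP\tilde g\ge c$, the vector $P\tilde g$ spans a line. By the claim, this line depends only on $\tilde w$ and is locally constant, hence constant on $I$. If $v$ is a unit vector on it, then $|v^Tw|\ge c$ on all of $I$. This is impossible on a half circle.

*Step 2: $\phi$ extends to a continuous map of $S$.* Let $R$ consist of all $(g,w)\in S\times S$ such that $g^Tw\ge c$ and $u(e)^Tw\ge0$ for every $e$ with $e^Tg>0$. It is closed and contains the normalized pairs $(a,\phi(a))$. By density, every $g\in S$ occurs as a first component.

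We have $u(e)^Te>0$. Otherwise some $g$ would satisfy $e^Tg>0$ and $\|g+u(e)\|<c$, and a pair $(g,w)\in R$ would have $u(e)^Tw<0$.

We now show that every $w$ occurs. Cover $S$ by finitely many balls of radius $\epsilon<c$ with centres $g_j$. Choose $(g_j,w_j)\in R$ and a subordinate partition of unity $\xi_j$. The map $T_\epsilon=\sum\xi_jw_j$ satisfies $\|T_\epsilon\|\le1$ and $g^TT_\epsilon(g)\ge c-\epsilon$. Its normalization is homotopic to the identity, so it sends some $g_\epsilon$ to $w$.

Let $g$ be a limit point of $g_\epsilon$ as $\epsilon\to0$. Then $g^Tw\ge c$. If $e^Tg>0$, then eventually $e^Tg_j>0$ whenever $\xi_j(g_\epsilon)>0$, and so $u(e)^Tw\ge0$. Hence $(g,w)\in R$.

Thus $R$ is admissible. By Step 1 and compactness, it is the graph of a continuous surjection $T:S\to S$.

*Step 3: $T$ is injective.* By continuity, $e^Tg\ge0$ implies $u(e)^TT(g)\ge0$. Since $T$ is onto, the closed hemispheres centred at $u(e)$ and $u(-e)$ cover $S$. This forces $u(-e)=-u(e)$. It also shows that $u(e)$ is the only unit vector with its defining property, so $u$ is continuous. As $u(e)^Te>0$, the map $u$ is homotopic to the identity and hence onto.

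Now $u(e)^TT(g)>0$ implies $e^Tg>0$. The reversed relation $\{(T(g),g)\}$ is therefore admissible, and Step 1 shows that $T$ is injective.

*Step 4: $T$ is projective.* By Step 3, $e\perp g$ implies $u(e)\perp T(g)$. For a subspace $E$, the set $T(S\cap E)$ is thus orthogonal to $u(S\cap E^\perp)$. No nonzero vector of $E^\perp$ is orthogonal to the latter set, so its span has dimension at least $\dim E^\perp$. Hence $T(S\cap E)$ lies in a subspace of dimension at most $\dim E$.

Being continuous and injective, $T$ is then odd and maps great circles onto great circles. By the fundamental theorem of projective geometry [24], a bijection of $\mathbb{RP}^{n-1}$, $n\ge3$, that maps lines onto lines is induced by an invertible matrix $H$. So $T(g)=\pm Hg/\|Hg\|$, and the sign is constant by continuity. ∎

**Lemma 5.2.** *Let $G:\mathbb R^n\to\mathbb R^{n\times n}$ be $C^1$, with $v^TG(x)v>0$ for $v\ne0$. Then either $G$ is a positive function times the Hessian of a $C^3$ function, or there are a point $z$ and a smooth embedded closed curve $\Gamma$ with*

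$$(\Gamma(t)-z)^TG(\Gamma(t))\,\dot\Gamma(t)<0\quad\text{for all }t.\tag{10}$$

*Proof.* Consider the 1-forms $\theta_i=\sum_jG_{ij}\,dx_j$ and $\omega_z=\sum_i(x_i-z_i)\theta_i$.

*Case 1: $\omega_z\wedge d\omega_z\ne0$ at some $\bar x$, for some $z$.* Put $Q(x)=G(x)^T(x-z)$, and let $A$ be its Jacobian at $\bar x$. The form $d\omega_z$ is nonzero on $Q(\bar x)^\perp$, so this hyperplane contains $p,q$ with $q^TAp-p^TAq=-2$.

For $y(t)=p\cos t+q\sin t$, the function $\dot y^TAy$ has mean $-1$. Hence there is a periodic $\beta$ with $\dot\beta=-1-\dot y^TAy$. Set

$$\Gamma(t)=\bar x+\epsilon y(t)+\epsilon^2\beta(t)\,Q(\bar x)/\|Q(\bar x)\|^2.$$

This curve projects bijectively onto an ellipse, so it is embedded. Taylor expansion gives $Q(\Gamma)^T\dot\Gamma=-\epsilon^2+o(\epsilon^2)$ uniformly in $t$. This proves (10) for small $\epsilon$.

*Case 2: $\omega_z\wedge d\omega_z=0$ for all $x$ and $z$.* With $v=x-z$ and $\Sigma=\sum_idx_i\wedge\theta_i$, we have $d\omega_z=\Sigma+\sum_iv_i\,d\theta_i$. The terms of $\omega_z\wedge d\omega_z$ that are linear and quadratic in $v$ vanish separately:

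$$\theta_i\wedge\Sigma=0,\qquad\theta_i\wedge d\theta_j+\theta_j\wedge d\theta_i=0.$$

The $\theta_i$ form a basis and $n\ge3$, so the first identity gives $\Sigma=0$. That is, $G$ is symmetric.

The second identity with $i=j$ gives $d\theta_i=\sum_{l\ne i}t_{il}\,\theta_l\wedge\theta_i$, with continuous coefficients. With $i\ne j$ it gives $t_{il}=t_{jl}$ for $l\notin\{i,j\}$. Hence $d\theta_i=\tau\wedge\theta_i$ for a single continuous 1-form $\tau$.

For every compactly supported $C^1$ form $\zeta$ of degree $n-3$,

$$\int\tau\wedge d(\theta_i\wedge\zeta)=-\int d\theta_i\wedge d\zeta=0,$$

by mollification and Stokes' theorem. Every compactly supported $C^1$ form of degree $n-2$ is a sum of forms $\theta_i\wedge\zeta_i$. Thus $\tau$ is weakly closed, and $\tau=d\sigma$ for a $C^1$ function $\sigma$.

The forms $\exp(-\sigma)\theta_i$ are then closed. So $\exp(-\sigma)G$ is a symmetric Jacobian, and therefore a Hessian. ∎

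**Proposition 5.3.** *If a method with resting rule $\phi$ is not trapped, there is a potential $h$ such that $\phi(x,a)$ is a positive multiple of $\nabla^2h(x)^{-1}a$ for all $x$ and all $a\in D$.*

*Proof.* Suppose first that $\phi(\bar x,\cdot)$ violates the hypothesis of Lemma 5.1 for some $\bar x$ and $e$. Then every $u\in S$ satisfies $u^T\phi(\bar x,a)>0$ for some $a\in D$ with $e^Ta>0$. By compactness, finitely many such $a$ suffice. For small $r$, condition (9) therefore holds with $z=\bar x-e$ and $V(x)=\|x-\bar x\|^2/r^2$. This contradicts Proposition 4.2.

Hence $\phi(x,a)$ is a positive multiple of $H(x)a$ for invertible matrices $H(x)$. Choose a basis $a_1,\dots,a_n$ in $D$, and a vector $a_0=\sum t_ja_j\in D$ with all $t_j\ne0$. Normalize $H$ by $H(x)a_0=\phi(x,a_0)$. Then $H(x)a_j=\lambda_j(x)\phi(x,a_j)$, where the $\lambda_j$ solve the nonsingular system $\sum_jt_j\lambda_j\phi(x,a_j)=\phi(x,a_0)$. Thus $G=H^{-1}$ is $C^1$. By (2) and density, $v^TGv\ge c\|v\|\|Gv\|$ for all $v$.

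It remains to exclude the second alternative of Lemma 5.2. Given $z$ and $\Gamma$ as in (10), the function $V=\operatorname{dist}(\cdot,\Gamma)^2/r^2$ is a barrier with $z\notin\Omega$ for small $r$. Write $x\in B$ as $\Gamma(t)+y$, where $\Gamma(t)$ is the nearest point of the curve. Then $y\perp\dot\Gamma(t)$ and $\nabla V(x)=2y/r^2$.

The vector $a=G(x)(y-\dot\Gamma(t))$ satisfies $y^TH(x)a=\|y\|^2>0$. For small $r$ it also satisfies $a^T(x-z)>0$, by (10). Both inequalities persist for a nearby $a\in D$. So (9) holds and the method is trapped, a contradiction. ∎

Proposition 5.3 says nothing about a method that starts from $-g_k$ and changes its direction only after seeing other gradients. An unfavourable direction of such a method may be very rare. The next proof uses the line search to amplify it.

**Proposition 5.4.** *If the directions come from a generator and the method is not trapped, then the cone condition holds.*

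*Proof.* Let $h$ be given by Proposition 5.3. Suppose that (6) fails at $\bar x$ for a pointed word $w=(a_0,\dots,a_j)$. Put $d=\Psi(\bar x,w)$ and $G=\nabla^2h(\bar x)$. Then $d\ne0$, so $a_0\ne0$. We construct a problem that satisfies (7).

*Step 1: geometry.* By Farkas' lemma and pointedness, there is $e$ with $e^TGd>0$ and $e^Ta_i>0$ for all nonzero $a_i$.

Since $d$ and $e$ form an acute angle for the inner product $G$, there is a $G$-orthonormal basis $u_1,\dots,u_n$ in which both have positive coordinates. To obtain it, choose such a basis $u_1,u'$ of a plane containing $d$ and $e$, and complete $u_1$ so that $u'$ is a positive multiple of $u_2+\dots+u_n$.

Write $d=\sum q_iu_i$ and $v_i=Gu_i$. Then $q_i>0$, $v_i^Te>0$, and $\Psi(\bar x,(v_i))$ is a negative multiple of $u_i$.

Let $\mathcal A$ be the finite set of sums of at most $b$ of the vectors $a_i,v_i$, with repetitions and the empty sum allowed. Let $\mathcal D$ be the countable set of nonzero directions $\Psi(\bar x,w')$, where $w'$ has entries in $\mathcal A$. As $n\ge3$, we can perturb $e$, keeping all strict inequalities, so that $e\notin\operatorname{span}(d,d')$ for every $d'\in\mathcal D$. We then have the following property.

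> $(\ast)$ No $d'\in\mathcal D$ is parallel to $e$, and $d'\in\operatorname{cone}(d,-e)$ only if $d'$ is a positive multiple of $d$.

The minimizer will be $z=\bar x-e$.

*Step 2: the losses.* We use parameters $p,J,\varepsilon,\rho,\eta_0$, which are chosen in this order. Constants in $O(\cdot)$ are independent of all five. The symbol $o(1)$ denotes a quantity that, for fixed $p,J,\varepsilon$, can be made arbitrarily small by taking $\rho$ and then $\eta_0$ small.

Let $\ell_0$ be the loss (8) with gradient $a_0$ near $\bar x$. Fix $\tau>0$ such that $\ell_0$ is affine near $[\bar x,\bar x+\tau d]$. Define

$$K_0=[z,\bar x],\qquad K_1=\operatorname{conv}\{z,\bar x,\bar x+\tau d\},\qquad P_K=\varepsilon^{-2}\max\{\operatorname{dist}(\cdot,K)-\varepsilon,0\}^2.$$

We call $\ell_0+P_{K_1}$ the *valve*. It is affine near $[\bar x,\bar x+\tau d]$. By (2) and Lemma 3.2, there are $0<\sigma_1<\sigma_2$, independent of the parameters, with the following property. If $F_k$ is the valve, $x^k=\bar x+o(1)$, and $d_k$ is within $o(1)$ of a positive multiple of $d$, then

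$$s_k=\sigma d+o(1),\qquad\sigma\in[\sigma_1,\sigma_2].\tag{11}$$

Let $c_3=\min\{\delta/2,c_2\alpha_{\min}\}$. Fix $0<t_-<t_+$ with

$$t_-/\gamma<\sigma_1q_i,\qquad c_3t_+>\sigma_2q_i\qquad(i=1,\dots,n).\tag{12}$$

Put $t_i(x)=v_i^T(x-\bar x)/\rho$, and take the barrier

$$V(x)=\frac{16}{t_-^2}\sum_{i=1}^n\operatorname{dist}\big(t_i(x),[t_-,t_+]\big)^2.$$

On $\Omega$ we have $t_i\ge t_-/2$ and $x=\bar x+O(\rho)$. Fix $R$, independent of the parameters, such that $a_i^T(x-\bar x)/\rho+R\ge2$ on $\Omega$ for all $i$.

The terms of the sum are $b$ times the following functions.

| Term | Function | Probability per draw |
|---|---|---|
| valve | $\ell_0+P_{K_1}$ | $p\rho/\pi_1$ |
| springs, $i=1,\dots,n$ | $\rho\,[t_i(x)]_{t_-/4}+P_{K_0}$ | $p$ each |
| primers, $i\ge1$ with $a_i\ne0$ | $\rho\,[a_i^T(x-\bar x)/\rho+R]_1+P_{K_0}$ | $p^2$ each |
| quadratic | $\frac12\lVert x-z\rVert^2$ | $\rho^2$ |
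| zero | $0$ | the remainder |

The number $\pi_1$ is defined in Step 3 and is rational when $p$ is. With $p$ and $\rho$ rational, these probabilities are obtained by repeating terms.

For small $\rho$, all the functions are losses, and $f$ is strongly convex. The penalties $P_K$ vanish within distance $\varepsilon$ of $\bar x$. On $\Omega$, the valve, the springs and the primers have the constant gradients $a_0$, $v_i$ and $a_i$. In particular, $s_k=O(1)$ there.

We now compute $\mathbb E[s_k\mid\mathcal F_{k-J}]$ on $A_{k-J}$, where $x^{k-J},\dots,x^k\in\Omega$ for small $\eta_0$.

*Step 3: batches containing the valve.* Condition on batch $k$ containing the valve. As $\rho\to0$, the law of the draws at iterations $k-J,\dots,k$ converges. In the limit there is exactly one valve, and all other draws are springs, primers or zeros. The following probabilities refer to this limit law.

The primers and zeros can spell out $w$, preceded by $m$ zero batches, with $F_k$ equal to the valve. This has a probability $\pi_0>0$ that does not depend on $J\ge j+m$. Choose $J$ so large that, except with probability $p\pi_0$, there are $m$ consecutive zero batches among the $J$ previous ones. When there are, $w_k$ is determined by the draws, has entries in $\mathcal A$, and takes finitely many values. Then $d_k=d'+o(1)$, where $d'=\Psi(\bar x,w_k)\in\mathcal D$. We distinguish two cases.

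- *$F_k$ is the valve and $d'$ is a positive multiple of $d$.* Let $\pi_1\ge\pi_0$ be the probability of this case. Here (11) applies.
- *Otherwise*, $F_k\ge P_K$, with $K=K_1$ if $F_k$ is the valve, and $K=K_0$ if the batch also contains a spring or a primer. By $(\ast)$, $d'$ is outside the closed cone generated by $K-\bar x$. Since $F_k(x^k+s_k)\le F_k(x^k)=O(1)$, we have $\operatorname{dist}(x^k+s_k,K)=O(\varepsilon)$. Hence $\|s_k\|\le C_J\varepsilon+o(1)$, where $C_J$ depends on the finite set of words. We choose $\varepsilon$ with $C_J\varepsilon\le p\pi_0$.

Batch $k$ contains the valve with probability $(1+o(1))\,bp\rho/\pi_1$. These batches therefore contribute

$$bp\rho\,\big(\sigma d+O(p)+o(1)\big),\qquad\sigma\in[\sigma_1,\sigma_2].$$

*Step 4: the other batches.* With probability $bp(1+O(p))$, the function $F_k$ is spring $i$ and the previous $m$ batches are zero. Proposition 5.3 then gives $s_k=-\rho\theta(u_i+o(1))$, where $\theta=-v_i^Ts_k/\rho$.

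Condition (3) gives $\theta\le t_i/\gamma$. The spring is affine along $d_k$ until $t_i$ is halved, and $\alpha_0^k\ge\alpha_{\min}\rho t_i/\|v_i\|^2$. So Lemma 3.2 gives $\theta\ge c_3t_i$.

Batches containing the quadratic contribute $O(\rho^2)$. The remaining cases with $F_k\ne0$ have probability $O(p^2)$. In these cases $\Delta_k=O(\rho)$ and $g_k^Te$ is bounded away from zero, so $s_k=O(\rho)$ by (4).

Adding all contributions, we obtain

$$\mathbb E[s_k\mid\mathcal F_{k-J}]=bp\rho\Big(\sum_i(\sigma q_i-\theta_i)u_i+O(p)+o(1)\Big),\qquad c_3t_i\le\theta_i\le t_i/\gamma,$$

where $t_i=t_i(x^{k-J})$. Since $\rho\,\nabla V^Tu_i=\partial V/\partial t_i$, the left side of (7) equals

$$bp\Big(\sum_i\frac{\partial V}{\partial t_i}\,(\sigma q_i-\theta_i)+O(p)+o(1)\Big).$$

By (12), $\sigma q_i-\theta_i$ is uniformly positive when $t_i<t_-$ and uniformly negative when $t_i>t_+$. On $\{2\le V\le3\}$, the sum is thus below a negative constant that is independent of the parameters. For small $p$, (7) follows, and the method is trapped. This contradiction proves (6). ∎

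## 6. Characterization of Global Convergence

For a potential $h$, let $W_z(x)=h(z)-h(x)-\nabla h(x)^T(z-x)$ be its Bregman divergence. Then $\nabla W_z(x)=\nabla^2h(x)(x-z)$.

**Lemma 6.1.** *If $W_z(x)\le W_z(y)$, then $\|x-z\|\le\exp(\pi/c)\|y-z\|$.*

*Proof.* We may assume $y\ne z$. Suppose that $\|x-z\|=\exp(t_1)\|y-z\|$ with $t_1>\pi/c$. Join $y$ to $x$ by the spiral $z+\exp(t)\|y-z\|v(t)$, $0\le t\le t_1$, where $\|v\|=1$ and $\|\dot v\|<c$. By Definition 3.5, $\nabla W_z^T(v+\dot v)\ge(c-\|\dot v\|)\|\nabla W_z\|>0$ along the spiral. Hence $W_z(x)>W_z(y)$. ∎

**Proposition 6.2.** *Let a finite memory generator be Lipschitz in $(g_k,\dots,g_{k-m})$, uniformly on bounded sets. If it satisfies the cone condition, then the method is sound.*

*Proof.* Fix $z\in X^*$ and a point $y$ with $W_z(y)>W_z(x^0)$. The set $U=\{W_z\le W_z(y)\}$ is bounded by Lemma 6.1. Put $F_i=0$ and $\eta_i=\eta_0$ for $i<0$, and suppose that $x^0,\dots,x^k\in U$.

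Let $\tilde d_k$ be the direction generated at $x^k$ from the vectors $\nabla F_{k-j}(x^k)$, $0\le j\le m$. The Lipschitz properties give $\|d_k-\tilde d_k\|\le C\eta_{k-m}$. Each nonzero $\nabla F_{k-j}(x^k)$ has positive inner product with $x^k-z$. Thus (6) applies and gives $\nabla W_z(x^k)^T\tilde d_k\le0$.

For $k\ge m$, let $E_k$ be the event that the last $m+1$ batches coincide, and let $E_k$ be empty for $k<m$. On $E_k$ we have $\tilde d_k=-\lambda\nabla^2h(x^k)^{-1}g_k$, with $\lambda$ bounded away from zero by (2). By Lemma 3.2,

$$W_z(x^{k+1})\le W_z(x^k)-\kappa\eta_k\mathbf 1_{E_k}\Delta_k+C\eta_{k-m}^2.\tag{13}$$

If $\sum\eta_k^2$ is small, induction shows that all iterates stay in $U$.

We may replace $\Delta_k$ in (13) by $F_k(x^{k-m})-\min F_k$, after increasing $C$. Moreover,

$$\mathbb E\big[\mathbf 1_{E_k}(F_k(x^{k-m})-\min F_k)\mid\mathcal F_{k-m}\big]=N^{-bm}(f(x^{k-m})-f^*).$$

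Therefore $\sum_k\eta_k(f(x^{k-m})-f^*)<\infty$ almost surely, and the iterates have a limit point $z^*\in X^*$. Inequality (13) holds along every path for every minimizer, with a constant $C$ that depends on the minimizer. Hence $W_{z^*}(x^k)$ converges. Its limit is zero, so $x^k\to z^*$. ∎

For momentum and conjugate gradient directions we obtain a rate, and the coefficients may be discontinuous functions of the current mini-batch. The induction below adapts an argument of Camerini, Fratta and Maffioli [20] for deflected subgradient methods; see also [21].

**Proposition 6.3.** *Let $h$ be a potential, let $x^{-1}=x^0$, and let*

$$d_k=-\lambda_k\nabla^2h(x^k)^{-1}g_k+\beta_k(x^k-x^{k-1}),\qquad\beta_k\ge0,$$

*where both $d_k$ and its first summand satisfy (2). Then the method is sound. Moreover, for each $R>0$ there are $\bar\eta,C,\kappa>0$, depending only on $h,x^0,R,\gamma,c_1,c_2$, such that*

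$$\mathbb E\operatorname{dist}(x^k,X^*)^2\le C\exp\Big(-\kappa\mu\underline\alpha\sum_{j<k}\eta_j\Big)$$

*whenever $\eta_0\le\bar\eta$, on every regular problem with $\operatorname{dist}(x^0,X^*)\le R$.*

*Proof.* Let $z_0$ be the projection of $x^0$ onto $X^*$, and put $\rho=\exp(\pi/c)R$. Let $U$ be the closed ball of radius $3\rho$ around $x^0$, and let $M_1I\preceq\nabla^2h\preceq M_2I$ on $U$. Let $\Lambda$ be a Lipschitz constant of $\nabla W_z$ on $U$, valid for all $z\in U$. By (2), $\lambda_k\ge\lambda:=c_2M_1$ if $x^k\in U$ and $g_k\ne0$. Set

$$\bar\eta=\min\Big\{\frac{\gamma c_2}{c_1},\frac{\lambda\gamma c_2}{\Lambda c_1^2}\Big\}.$$

We prove by induction that $\|x^k-z_0\|\le\rho$ and that $\nabla W_z(x^k)^T(x^k-x^{k-1})\le0$ for all $z\in X^*\cap U$.

Put $v=x^{k+1}-x^k$. By (4), $\|v\|\le\rho$, so $x^{k+1}\in U$. Also by (4), $\Lambda\|v\|^2\le\lambda\eta_k\alpha_k\Delta_k$. The induction hypothesis and (4) give $\nabla W_z(x^k)^Tv\le-\lambda\eta_k\alpha_k\Delta_k$. Hence

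$$\nabla W_z(x^k+tv)^Tv\le-(1-t)\lambda\eta_k\alpha_k\Delta_k\qquad(0\le t\le1).$$

Taking $t=1$ gives the second assertion. Integration gives

$$W_z(x^{k+1})\le W_z(x^k)-\tfrac12\lambda\eta_k\underline\alpha\Delta_k,$$

and the first assertion follows from Lemma 6.1.

The projection of $x^k$ onto $X^*$ is within $\rho$ of $z_0$, so it lies in $U$. The nonincreasing sequence $\Phi_k=\min_{z\in X^*\cap U}W_z(x^k)$ therefore satisfies

$$\frac{M_1}2\operatorname{dist}(x^k,X^*)^2\le\Phi_k\le\frac{M_2}2\operatorname{dist}(x^k,X^*)^2\le\frac{M_2}\mu(f(x^k)-f^*).$$

Since $\mathbb E[\Delta_k\mid\mathcal F_k]=f(x^k)-f^*$, we get

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Big(1-\frac{\lambda\mu\underline\alpha\eta_k}{2M_2}\Big)\Phi_k.$$

This proves the rate. Almost sure convergence follows because $\Phi_k$ is monotone. ∎

With a constant damping factor and $L\ge1$, this gives $O((L/\mu)\log(1/\epsilon))$ iterations, for any $\alpha_{\max}$ and without knowledge of $L$ or $\mu$. For $h=\frac12\|x\|^2$ and $\lambda_k=1$, the proof works with $\lambda=\Lambda=1$ and gives $\bar\eta=\gamma c_2/c_1^2$.

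We can now state the main result.

**Theorem 6.4.** *Let $n\ge3$. Fix any batch size, any line search parameters and any rule for the tentative steps allowed by (b).*

1. *Every generator that violates the cone condition is trapped.*
2. *A finite memory generator that is Lipschitz in the gradients, uniformly on bounded sets, is sound if and only if it satisfies the cone condition.*
3. *Let $d_k=-\phi(x^k,g_k)+\beta_k(x^k-x^{k-1})$ with $\beta_k\ge0$. Assume that $d_k$ and $-\phi$ are SGR, and that $\phi$ is $C^1$ in $x$ and measurable in the gradient. The method is sound if and only if, for some potential $h$, every $\phi(x,a)$ is a positive multiple of $\nabla^2h(x)^{-1}a$. In that case it converges at the rate of Proposition 6.3; otherwise it is trapped.*

*Proof.* Part 1 is Proposition 5.4. Part 2 follows from it and Proposition 6.2. In part 3, one zero gradient gives $x^k=x^{k-1}$, so $\phi$ is the resting rule. Propositions 5.3 and 6.3 then apply. ∎

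We apply these results to the families discussed in [1]. By a *restart* we mean replacing a proposed direction by $-g_k$ when it violates (2), where $c_2<1<c_1$.

**Corollary 6.5.** *Let $n\ge3$.*

1. *Adam with restarts is trapped for all $\beta_1,\beta_2\in[0,1)$ and every stabilizer $0<\epsilon<1-\beta_1$, however close $c_1$ and $c_2$ are to 1.*
2. *Let $d_k=-H(g_{k-1},\dots,g_{k-m})g_k$, where $H$ is symmetric with eigenvalues in $[c_2,c_1]$. The method is trapped unless $H(w)$ is a multiple of $H(0)$ for every pointed list $w$.*
3. *The method $d_k=-\operatorname{diag}(1,\dots,1,2+\sin x_1^k)\,g_k$ is trapped.*
4. *The Polak–Ribière method with restarts is trapped. The heavy ball and Fletcher–Reeves methods with restarts converge linearly for constant $\eta\le\gamma c_2/c_1^2$. So does Polak–Ribière with restarts if its coefficient is replaced by its positive part.*

*Proof.* (1) After a long run of zero gradients, Adam's proposal for the gradient $a$ tends to $-p(a)$, where

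$$p_i(a)=\frac{(1-\beta_1)a_i}{\sqrt{1-\beta_2}\,|a_i|+\epsilon}.$$

Both $\|p(a)\|/\|a\|$ and $a^Tp(a)/\|a\|^2$ decrease strictly along rays. The set $D$ on which neither inequality in (2) is an equality is therefore dense, and a resting rule exists on it.

We have $p(a)=a$ at a positive multiple of $(1,\dots,1)$, so the resting rule equals $p$ near that point. If $p(a)$ were parallel to $Ha$ there, with $H$ invertible, analyticity would extend this to the positive orthant. Letting $a$ tend to zero and to infinity along rays, $Ha$ would be parallel both to $a$ and to $(1,\dots,1)$. This is impossible, so Proposition 5.3 shows that the method is trapped.

(2) Suppose that (6) holds. Words with one entry show that $\nabla^2h(x)$ is a positive multiple of $H(0)^{-1}$. Let $e\neq0$ have positive inner product with the nonzero entries of $w$. By (6), $e^Ta>0$ implies $e^TH(0)^{-1}H(w)a\ge0$. Thus $H(0)^{-1}H(w)$ has an open set of left eigenvectors, and it is a multiple of the identity.

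(3) A function with diagonal Hessian is separable. The factor relating $\nabla^2h$ to the inverse preconditioner would equal both $h_1''(x_1)$ and $h_2''(x_2)$, so it would be constant. Then $h_n''(x_n)$ would depend on $x_1$, which is absurd.

(4) The Polak–Ribière proposal is $-g_k+\beta_kd_{k-1}$, where $\beta_k=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2$, and $\beta_k=0$ if $g_{k-1}=0$. It defines a generator with $m=1$, whose resting rule forces $\nabla^2h$ to be a multiple of the identity. Choose independent $a_0,a_1$ for which $\beta$ is negative and close to zero. The direction $-a_0+|\beta|a_1$ passes the test (2) and violates (6). The positive statements follow from Proposition 6.3. ∎

In parts 2 and 3 of the corollary, the conditional mean of $d_k$ is a gradient related direction for $f$ itself. The failure is caused by the line search.

**Remark 2.** The lower bounds also apply to the undamped scheme of [1], which allows any tentative step in $[2\delta c_2(1-\gamma)/(c_1^2L),\alpha_{\max}]$. By convexity, $\eta\alpha_k$ satisfies (3). A run with constant damping $\eta$ is therefore an undamped run with tentative steps $\eta\alpha_k\ge\eta\underline\alpha$. These steps are allowed when the same problem is viewed as $L'$-smooth, with $L'$ proportional to $1/\eta$. For the directions shown above to be trapped, and for fixed $\mu$, the worst-case iteration count of that scheme thus grows exponentially with the smoothness bound.

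## 7. Conclusions

We have characterized the regular finite memory directions that a damped stochastic Armijo search makes globally convergent under interpolation with convex losses. Relatedness to the stochastic gradient is not enough. The direction must also be a nonnegative combination of stored negative gradients in one fixed Hessian geometry. Momentum and conjugate gradient directions with nonnegative coefficients have this structure, and they need no covariance assumption. Adam and preconditioners adapted to a window of past gradients do not have it.

The negative results hold a fortiori for nonconvex PL sums, whereas the positive ones use convexity of the terms. They are worst-case statements, in which the problem is chosen after the method and the batch size. We have not characterized the undamped search with a constant tentative step, or methods whose memory never fades. Both deserve further study.
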